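# The Online Utility/Privacy Trade-off: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a fixed secret type acts publicly in a sequence of decision problems. She pays her utility losses, plus $\lambda$ times the mutual information between her type and her actions. Boursier and Perchet introduced this trade-off for a single known problem. We determine the cost of not knowing the future problems, assuming a known prior, finite action sets, nonnegative losses, and a sequence that does not react to the agent.

With $K$ types, an explicit online policy pays $O(\sqrt K)$ times the optimum in hindsight, for every prior and every horizon. Under the uniform prior, no policy achieves a smaller order. For losses $x^\top y$ with $x\ge 0$ and $y\in\{0,1\}^d$, where $K$ may be exponential in $d$, some online policy pays $\tilde O(\sqrt d)(\mathrm{OPT}+\lambda)$, and this is tight up to logarithms. These policies are not computationally efficient. Our argument also gives the exact order $\Theta(\sqrt m)$ of the randomized competitive ratio of weighted online set cover with $m$ sets, when computation is unlimited.

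## 1 Introduction

Once disclosed, a piece of information can be used again for free. While withheld, it has to be worked around at every interaction. An agent who keeps the same private type for a long time therefore faces a rent-or-buy decision, in which she must also choose which part of her secret to give up.

Boursier and Perchet (2020) proposed the *Privacy Regularized Policy* (PRP), which minimizes the expected utility loss plus a divergence between the observer's posterior and prior. Their motivation is repeated interaction, but their program describes one decision problem, known in advance. If all future problems were known, they could be merged into one. Usually they are not: markets change and new requests arrive.

Solving the PRP anew in each round can be arbitrarily bad (Section 3.1). The deeper difficulty is that many different disclosures may serve the past equally well, and only the future shows which one was right. A wrong disclosure cannot be taken back.

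We measure the damage by the competitive ratio, which compares an online agent with one who solves the PRP knowing the whole sequence. It is not obvious that this ratio is bounded in terms of $K$ alone, since there is a continuum of possible disclosures and revealing a rare type costs arbitrarily many nats. We show that its worst-case order is exactly $\sqrt K$.

**Private Mechanisms.** Sequential releases under information-theoretic leakage were studied by Erdogdu and Fawaz (2015) and by Taylor, Vippathalla and Coon (2026), who adapt each release to the earlier ones. The same cost of information underlies rational inattention (Sims, 2003). Steiner, Stewart and Matějka (2017) solve its dynamic version when the law of the future is known. Successive refinement (Equitz and Cover, 1991; Lastras and Berger, 2001) studies increasingly accurate descriptions under a known distortion measure. In differential privacy, Bun, Steinke and Ullman (2019) separate online from offline queries. We know of no earlier competitive guarantee for the PRP objective over arbitrary sequences of decision problems.

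**Online Algorithms.** The closest known results concern online set cover (Alon et al., 2003). For $m$ unweighted sets, a result of Korman (2004) yields the ratio $\tilde O(\sqrt m)$, and Doron-Arad and Naor (2026) prove a matching $\tilde\Omega(\sqrt m)$ bound. A problem of this kind lies inside ours, with types in the role of sets. We solve it with weights and without logarithmic losses. A further construction is then needed, because mutual information is not a sum of prices of revealed types.

We borrow several tools:

- the Pythagorean inequality for entropy projections (Csiszár, 1975);
- smoothing by union with a random set, as in work on sunflowers (Alweiss et al., 2021);
- the square-root split of Babai, Frankl and Simon (1986) for set disjointness;
- exponential weights for load balancing (Aspnes et al., 1997);
- posterior sampling combined with minimax duality (Russo and Van Roy, 2016; Bubeck et al., 2015).

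**Contributions and Organization of the paper.** Section 2 gives applications and Section 3 states the model and its standing assumptions. Section 4 constructs an $O(\sqrt K)$-competitive policy for arbitrary nonnegative losses (Theorem 1). Section 5 treats linear losses with nonnegative coordinates. There the dimension replaces the number of types, at the cost of logarithmic factors and an additive term (Theorem 2). Section 6 gives the matching lower bounds (Theorem 3), and the consequences for total variation leakage and set cover. All proofs are in Appendix A.

## 2 Some Applications

### 2.1 Auctions in a changing market

A bidder's type is her value distribution. Each day brings new competitors and auction rules, and hence a new loss for each public bidding behavior. Whatever she reveals today remains known tomorrow. As in Boursier and Perchet (2020), the privacy cost stands in for the harm done by those who exploit this knowledge. Theorem 1 applies without any forecast of the market.

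### 2.2 Services that ask for attributes

A client has $d$ private binary attributes. Each service accepts any one of several lists of attributes, and penalizes wrong answers. With foresight, she would pick one short list that all services accept. Theorem 3 shows that without foresight she may pay order $d$ where order $\sqrt d$ would have sufficed. Theorem 2 shows that this is essentially the worst case, however the attributes are correlated.

## 3 Model

### 3.1 Toy Example

There are two types, with prior $(2/3,1/3)$, and $\lambda=1$. In each round the agent names a type, and loses $1/2$ if it is not hers.

In the one-round PRP, let $\mu$ be the probability of naming the second type. By Lemma 1(b) below, $\mu$ minimizes the convex function
$$-\tfrac23\log(1-\mu+\mu e^{-1/2})-\tfrac13\log\big((1-\mu)e^{-1/2}+\mu\big).$$
Its derivative at $0$ is $(1-e^{-1/2})(2-e^{1/2})/3>0$, so the optimal policy reveals nothing. An agent who solves the PRP in each round thus never moves the observer's belief, and pays $T/6$ over $T$ rounds. Revealing her type once would cost less than $\log 2$.

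### 3.2 General model

The type $Y$ is drawn once from a known prior $p$ with finite support. A *request* is a finite nonempty action set $\mathcal X_t$ together with a loss $c_t(x,y)\in[0,\infty)$. A finite sequence $\omega$ of $T$ requests is fixed in advance and shown publicly, one request at a time.

An *online policy* draws $X_t\in\mathcal X_t$ using $Y$, the first $t$ requests, and its own memory. It does not know $T$. Write $\bar c(x,y)=\sum_t c_t(x_t,y)$, and let $p^{(t)}$ be the observer's posterior after $t$ actions. The cost of the policy is
$$\mathrm{ALG}(\omega)=\mathbb E\,\bar c(X,Y)+\lambda I(Y;X)=\sum_{t=1}^T\mathbb E\big[c_t(X_t,Y)+\lambda\,\mathrm{KL}(p^{(t)},p^{(t-1)})\big].$$

The benchmark $\mathrm{OPT}(\omega)$ is the minimum of the same expression over all conditional laws of $X=(X_1,\dots,X_T)$ given $Y$. It is the value of the PRP on the product action space. In constructions and proofs we rescale the losses so that $\lambda=1$.

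We repeatedly use the Gibbs inequality
$$\mathbb E_P\,g+\mathrm{KL}(P,Q)\ \ge\ -\log\mathbb E_Q\,e^{-g},\tag{1}$$
in which equality holds for $P\propto e^{-g}Q$. Parts (a)–(c) of the next lemma are classical (see Blahut, 1972).

**Lemma 1.** *Let $\lambda=1$.*

*(a) Suppose $X$ is a function of a sequence of messages whose law given $Y=y$ is $P_y$. Then $I(Y;X)\le\sum_y p_y\mathrm{KL}(P_y,P_0)$ for every reference law $P_0$.*

*(b) $\mathrm{OPT}=\min_\mu\sum_y p_yu_y$, where $u_y=-\log\mathbb E_{x\sim\mu}e^{-\bar c(x,y)}$.*

*(c) Every policy satisfies $\mathrm{ALG}\ge\mathbb E\big[-\log\sum_y p_ye^{-\bar c(X,y)}\big]$.*

*(d) A minimizer $\mu$ in (b) satisfies $\mathbb E_{x\sim\mu}\sum_y p_y\min(1,\bar c(x,y))\le2\,\mathrm{OPT}$.*

Our policies are described through such messages. The messages need not actually be sent, but we pay as if they were.

## 4 Discrete type space

**Theorem 1.** *There is a universal constant $C$ such that, for every prior on $K$ types and every $\lambda>0$, the online policy constructed below satisfies*
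$$\mathrm{ALG}(\omega)\le C\sqrt K\,\mathrm{OPT}(\omega)$$
*on every finite sequence $\omega$ of requests.*

The constant does not depend on the horizon, the number of actions, the size of the losses, or the smallest prior probability. The theorem covers in particular the most demanding normalization, in which each loss is a regret: $\min_xc_t(x,y)=0$.

By Lemma 1(d), a single action sequence is cheap for all types outside a set of small mass. The first task is to find such a set online.

### 4.1 Tracking a valid set

Fix $R>0$ and let $\theta=\sqrt K/R$. Let $S$ be a set of at most $K$ elements with weights $q_j>0$. Round $t$ reveals a family $\mathcal V_t$ of subsets of $S$, called *valid*. Each $\mathcal V_t$ is closed under taking supersets, and $\mathcal V_{t+1}\subseteq\mathcal V_t$. Put
$$\mathcal A_t=\{A\in\mathcal V_t:q(A)\le6R\}.$$
The procedure halts when $\mathcal A_t$ is empty. In this subsection, only the rounds before it halts are considered.

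**The clock.** Let $W\subseteq S$ contain each $j$ independently with probability $e^{-\theta q_j}$, and let $\nu_0$ be its law. For a distribution $\alpha$ on $\mathcal A_t$, draw $A\sim\alpha$ independently of $W$. Let $\nu_\alpha$ be the law of $W\cup A$, and let $r_j(\alpha)=\Pr(j\in A)$. Choose $\alpha_t$, with fixed tie-breaking, to minimize the convex function
$$\Psi(\alpha)=\mathrm{KL}(\nu_\alpha,\nu_0)+\theta\sum_{j\in S}q_jr_j(\alpha)^2 .$$
The minimum $\kappa_t=\Psi(\alpha_t)$ is nondecreasing in $t$. We call it the clock.

**The procedure.** Consider the dyadic intervals $J=[n2^{-i},(n+1)2^{-i})$, $i\ge0$, that the clock visits. Let $\alpha_J$ be $\alpha_t$ at the first round with $\kappa_t\in J$.

At the start, draw two independent copies $W^1,W^2$ of $W$. To *open* $J$ is to draw $A_J^1,A_J^2\sim\alpha_J$ independently. The *candidates* of $J$ are $W^1\cup A^1_J$ and $W^2\cup A^2_J$.

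In round $t$, go through the intervals containing $\kappa_t$ from longest to shortest, opening each one that is not yet open. Stop at the first candidate that is valid, and return it.

For the analysis, imagine all sets $A^i_J$ drawn in advance. If $|J|=1$, let $F_J$ be the sure event. Otherwise, let $J'$ be the dyadic parent of $J$, and let $F_J$ be the event that both candidates of $J'$ are invalid at the last round with $\kappa_t\in J'$. Finally, let $Z_J=\{j:r_j(\alpha_J)>1/2\}$.

**Lemma 2.** *(a) The procedure returns a valid set in every round, and $J$ is opened only on the event $F_J$. Moreover,*
$$\sum_J\Pr(F_J)\le65\sqrt K\qquad\text{and}\qquad\mathbb E\,q(W)\le\sqrt KR.$$

*(b) There is a nonrandom set $Z\subseteq S$ with $q(Z)\le312K^{1/4}R$ such that $q(Z_J\setminus Z)\le16K^{-1/4}R$ for every $J$.*

### 4.2 The policy

Revealing all types in the current candidate would cost $\log(1/p_k)$ nats for each such type $k$. Instead, the agent draws the random sets herself, and usually conditions them to avoid her own type. We first describe a policy $\mathcal P_R$ for sequences with $\mathrm{OPT}\le R$.

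**Attempts.** Under the reference law, an attempt draws a set $S\subseteq[K]$ containing each $j$ independently with probability $a_j=\min(1,\theta p_j)$. It uses the weights
$$q_j=p_j/a_j=\max(p_j,1/\theta).$$
For $A\subseteq S$, let $x_t(A)$ minimize $\sum_{j\in S\setminus A}q_jc_t(x,j)$ over $x\in\mathcal X_t$. Declare $A$ valid at round $t$ if these minima, summed over rounds $1,\dots,t$, total at most $6R$.

The attempt runs the tracking procedure. If the procedure returns $V$, the *default action* is $x_t(V)$. If it halts, a new independent attempt is started and is first run through the past requests. The messages are $S$, $W^1$, $W^2$, and the sets $A_J^i$ of the opened intervals.

An agent of type $k$ draws these messages as follows:

- $S$ is conditioned on $k\in S$;
- each $W^i$ is conditioned on $k\notin W^i$;
- each $A^i_J$ is conditioned on $k\notin A^i_J$, unless $k\in Z_J$, in which case it is drawn from $\alpha_J$ unchanged.

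When $J$ is opened, every type in $Z_J$ becomes *exposed*, and stays so for the rest of $\mathcal P_R$. The set of exposed types is determined by the messages.

**Flags.** An exposed type asks for special treatment by raising a flag. Sufficiently likely types occasionally raise the same flag as cover.

The *levels* are the numbers $\ell=2^i(1+\log K)$, $i\ge0$. For a type $j$ and a level $\ell$, let $G_{j,\ell}=\{k\ne j:p_k>Re^\ell\}$, and let $x_t(j,\ell)$ minimize
$$\frac{c_t(x,j)}{\ell}+\sum_{k\in G_{j,\ell}}\frac{p_k\,c_t(x,k)}{Re^\ell}.\tag{2}$$
The *current level* of $j$ is the least $\ell$ for which the minima of (2), summed over rounds $1,\dots,t$, total at most $1$. The proof shows that such a level exists.

In the first round in which $j$ is exposed and has current level $\ell$, one more bit is sent, the flag $(j,\ell)$. Under the reference law it equals $1$ with probability $e^{-4\ell}$. Type $j$ sends $1$, the types in $G_{j,\ell}$ follow the reference law, and all other types send $0$.

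After all messages of the round, the agent looks for an exposed type $j$ whose flag at its current level $\ell$ equals $1$. She plays $x_t(j,\ell)$ for the least such $j$, and the default action if there is none.

**Doubling.** Let $\mathrm{OPT}_t$ be the optimum for the first $t$ requests. While $\mathrm{OPT}_t=0$, play an action that has zero loss for all types. Afterwards, set $R=2^{\lceil\log_2\mathrm{OPT}_t\rceil}$, and run a fresh copy of $\mathcal P_R$ on each block of rounds in which $R$ is constant.

## 5 Linear utility cost

When the secret has many attributes, $K$ is huge and a bound in terms of the dimension is preferable. Call a request *linear* if $\mathcal X_t\subset\mathbb R_+^d$ and $c_t(x,y)=x^\top y$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\lambda>0$ and $\Delta\ge1$, and let $p$ be any finitely supported prior on $(\{0\}\cup[1,\Delta])^d$. Then some online policy satisfies*
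$$\mathrm{ALG}(\omega)\le C\sqrt{d\,\log\!\big(2d\log_2(2\Delta)\big)}\;\log(2d)\,\big(\mathrm{OPT}(\omega)+\lambda\big)$$
*on every finite sequence $\omega$ of linear requests.*

For types in $\{0,1\}^d$, the factor is $O(\sqrt d\log^{3/2}(2d))$. Nonnegativity of the coordinates is a real restriction: normalizing linear losses to regrets does not preserve this form in general.

The policy is obtained by minimax duality, so it is not explicit. Against a known distribution of futures, the agent first reveals what the offline optimum would play in about $\sqrt d$ simulated futures. The true future exceeds all the simulations in only about $\sqrt d$ coordinates. She identifies these with $\tilde O(\sqrt d)$ further samples.

## 6 Lower bounds and particular cases

**Theorem 3.** *There is a universal constant $c>0$ such that the following hold for every $\lambda>0$.*

*(a) Let the prior be uniform on $K\ge2$ types. For every online policy, there is a sequence with losses in $\{0,\lambda\}$ on which $\mathrm{ALG}\ge c\sqrt K\,\mathrm{OPT}>0$.*

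*(b) For every $d\ge2$ there is a prior on $\{0,1\}^d$ such that, for every online policy, some sequence of linear requests has $\mathrm{OPT}\le3\lambda\sqrt d$ and $\mathrm{ALG}\ge c\lambda d$.*

The instances in (a) have a small optimum, at most of order $\lambda/\sqrt K$. This is necessary up to a logarithm, since full revelation costs at most $\mathrm{OPT}+\lambda\log K$. Part (b) shows that the gap persists when many nats are at stake. There, every online policy pays a constant fraction of the price of the entire secret.

The tracking procedure also settles two related problems.

**Corollary 1.** *With unlimited computation and inputs fixed in advance:*

*(a) If the privacy cost is $\lambda\,\mathbb E\,\mathrm{TV}(p^{(T)},p)$, the optimal competitive ratio, in the worst case over priors on $K\ge2$ types, is $\Theta(\sqrt K)$.*

*(b) The optimal randomized competitive ratio for online set cover with $m$ sets of arbitrary positive costs, and any number of elements, is $\Theta(\sqrt m)$.*

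## 7 Conclusion

In the worst case, ignorance of future requests multiplies the PRP objective by order $\sqrt K$. For nonnegative linear losses on binary attributes, the factor is $\sqrt d$, up to logarithms and an additive term.

We have not treated requests that react to the agent's actions, or policies that run in polynomial time. We also do not know whether Theorem 2 extends to all nonnegative losses lying in a $d$-dimensional space of functions of the type.

## A Proofs

### Proof of Lemma 1

Let $M$ denote the messages and $\bar P$ their marginal law. Then
$$\sum_yp_y\mathrm{KL}(P_y,P_0)=I(Y;M)+\mathrm{KL}(\bar P,P_0),$$
and data processing gives (a).

For (b), use the same identity with $M=X$ and $P_0=\mu$, and minimize over each $P_y$ by (1). For (c), apply (1) to the posterior given $X$, with $Q=p$.

For (d), note that $\min(1,s)\le2(1-e^{-s})$ for $s\ge0$, and that $\mathbb E_\mu(1-e^{-\bar c(x,y)})=1-e^{-u_y}\le u_y$. ∎

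### Proof of Lemma 2

For a fixed set $A$, the law of $W\cup A$ is $\nu_0$ conditioned on containing $A$. Its divergence from $\nu_0$ is therefore $\theta q(A)$. Evaluating $\Psi$ at a point mass gives
$$0\le\kappa_t\le2\theta\cdot6R=12\sqrt K .$$

Write $\nu_t=\nu_{\alpha_t}$ and $r^t=r(\alpha_t)$, and let $s\le t$. Since $\alpha_t$ is feasible at round $s$, the directional derivative of $\Psi$ at $\alpha_s$ towards $\alpha_t$ is nonnegative:
$$\sum_V\big(\nu_t(V)-\nu_s(V)\big)\log\frac{\nu_s(V)}{\nu_0(V)}+2\theta\sum_jq_jr^s_j(r^t_j-r^s_j)\ge0 .$$
In particular $\nu_t\ll\nu_s$, since otherwise the derivative would be $-\infty$. Subtracting the derivative from $\kappa_t-\kappa_s$ yields
$$\kappa_t-\kappa_s\ \ge\ \mathrm{KL}(\nu_t,\nu_s)+\theta\sum_jq_j(r_j^t-r_j^s)^2 .\tag{3}$$
Supersets of valid sets are valid, so $\nu_t(\mathcal V_t)=1$. Hence $\mathrm{KL}(\nu_t,\nu_s)\ge-\log\nu_s(\mathcal V_t)$, and
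$$1-\nu_s(\mathcal V_t)\le\kappa_t-\kappa_s .\tag{4}$$

**(a)** A short enough interval containing $\kappa_t$ is first visited at a round $s$ with $\kappa_s=\kappa_t$. By (4) its candidates are valid at round $t$, so the search terminates.

An interval $J$ with $|J|<1$ is opened only when both candidates of its parent are invalid. They then remain invalid, so $F_J$ holds. These two candidates are independent, and (4) gives $\Pr(F_J)\le(2|J|)^2$. At most $13\sqrt K$ unit intervals are visited, so
$$\sum_J\Pr(F_J)\le13\sqrt K\Big(1+\sum_{i\ge1}2^i\,4^{1-i}\Big)=65\sqrt K .$$
Finally, $\mathbb E\,q(W)=\sum_jq_je^{-\theta q_j}\le K/\theta=\sqrt KR$.

**(b)** Cut the range of the clock into at most $13K^{1/4}$ pieces of length $K^{1/4}$. Call the first round in each visited piece an anchor. Let $Z$ be the union, over anchors $s$, of the sets $\{j:r^s_j>1/4\}$. Each of these sets has weight at most $24R$, because $\sum_jq_jr^s_j\le6R$. This gives the bound on $q(Z)$.

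Let $\alpha_J=\alpha_t$, and let $s$ be the anchor of the piece containing $\kappa_t$. Every $j\in Z_J\setminus Z$ has $r^t_j-r^s_j>1/4$. By (3),
$$q(Z_J\setminus Z)\le16K^{1/4}/\theta=16K^{-1/4}R.\qquad∎$$

### Proof of Theorem 1

Fix a sequence with $\mathrm{OPT}\le R$, and let $\mu$ and $(u_k)$ be optimal in Lemma 1(b). We show that $\mathcal P_R$ costs $O(\sqrt KR)$.

Write $P_k,\mathbb E_k$ for type $k$, and $P_0,\mathbb E_0$ for the reference law. By Lemma 1(a) and the chain rule, we may charge each message its conditional divergence from the reference law. We call this charge its leakage.

**Step 1: there are few attempts.** By Lemma 1(d), there is an action sequence $x^*$ such that $g_j=\min(1,\bar c(x^*,j))$ satisfies $\sum_jp_jg_j\le2R$.

If $\sum_{j\in S}q_jg_j\le6R$, then $\{j\in S:\bar c(x^*,j)>1\}$ belongs to every $\mathcal A_t$, and the attempt never halts. For each type $k$,
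$$\mathbb E_k\sum_{j\in S}q_jg_j=\sum_{j\ne k}p_jg_j+q_kg_k\le2R+1/\theta\le3R .$$
So an attempt halts with probability at most $1/2$.

Given the type, the attempts are independent and identically distributed, and whether one is run depends only on the earlier ones. The expected total of any nonnegative quantity attached to attempts is thus at most twice its expectation for one attempt.

**Step 2: one attempt.** We use two facts. First, $P_k(S)=P_0(S)\mathbf 1_{k\in S}/a_k$. So for any function $f$,
$$\sum_kp_k\,\mathbb E_kf(S,k)=\mathbb E_0\sum_{k\in S}q_kf(S,k).\tag{5}$$

Second, fix $S\ni k$ and an interval $J$. Consider the sets $W^1,W^2$ together with the sets $A^1,A^2$ of $J$ and of its parent. Since $e^{-\theta q_k}\le1/e$, their joint law under $P_k$ has density at most
$$(1-1/e)^{-2}\cdot2^4<41\tag{6}$$
with respect to $P_0$. In particular, $P_k(F_J\mid S)\le41P_0(F_J\mid S)$.

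*Leakage.* The message $S$ contributes $\sum_kp_k\log(1/a_k)\le K/\theta=\sqrt KR$.

We have $-\log(1-s)\le2s$ on $[0,1/2]$. Hence each $W^i$ contributes at most $2\sum_kp_ke^{-\theta p_k}\le2\sqrt KR$.

Opening $J$ costs type $k$ at most $4r_k(\alpha_J)$, and $\sum_{k\in S}q_kr_k(\alpha_J)\le6R$. By (5), (6) and Lemma 2(a), all openings together contribute at most $41\cdot24R\cdot65\sqrt K$.

*Default actions.* An exposed agent always has her own flag raised. So when type $k$ plays a default action $x_t(V)$, she is not exposed, and $k\notin V$.

Let $L_V(k)$ be the sum of $c_t(x_t(V),k)$ over the rounds in which $V$ is valid. By the definition of validity, $\sum_{k\in S\setminus V}q_kL_V(k)\le6R$. For either candidate $V$ of $J$, (6) gives
$$\sum_{k\in S}q_k\,\mathbb E_k\big[\mathbf 1_{F_J}\mathbf 1_{k\notin V}L_V(k)\,\big|\,S\big]\le41\cdot6R\cdot P_0(F_J\mid S).$$
Summing over candidates and using (5), default actions cost $O(\sqrt KR)$.

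*Exposure.* By (5), (6) and both parts of Lemma 2,
$$\sum_kp_kP_k(k\text{ is exposed})\le312K^{1/4}R+41\cdot65\sqrt K\cdot16K^{-1/4}R=O(K^{1/4}R).\tag{7}$$

By Step 1, all three bounds hold, up to a factor of $2$, for all attempts together.

**Step 3: flags.** We first show that, if $\ell\ge2u_j+2$, the minima of (2) sum to at most $1$ over the whole sequence.

Consider the probability law $\mu_j=e^{u_j-\bar c(\cdot,j)}\mu$. It satisfies $\mu_j\le e^{u_j}\mu$, and $\mathbb E_{\mu_j}\bar c(x,j)\le u_j$ by the equality case of (1). With Lemma 1(d), this gives
$$\mathbb E_{\mu_j}\Big[\frac{\bar c(x,j)}\ell+\sum_k\frac{p_k\min(1,\bar c(x,k))}{Re^\ell}\Big]\le\frac12+2e^{-2}<1 .$$
Pick $x$ for which the bracket is below $1$. Each $k\in G_{j,\ell}$ has $p_k>Re^\ell$, which forces $\bar c(x,k)<1$. So the sum of (2) along $x$ is below $1$, as required.

Current levels therefore exist. Since levels double, those ever used for $j$ sum to $O(1+\log K+u_j)$.

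Now consider the costs due to the flag $(j,\ell)$.

- Type $j$ pays only if she is exposed. She then pays leakage $4\ell$ and a loss of at most $\ell$.
- The types in $G_{j,\ell}$ leak nothing. Their total prior-weighted expected loss is at most $e^{-4\ell}\cdot Re^\ell$.
- The remaining types never play $x_t(j,\ell)$ on account of this flag. Each leaks at most $2e^{-4\ell}$, and their total mass is at most $KRe^\ell$.

Summed over $j$ and $\ell$, the last two items give at most $3K^2R\sum_\ell e^{-3\ell}\le R$. By (7) and $\sum_jp_ju_j\le R$, the first item gives
$$O\big(K^{1/4}(1+\log K)R\big)=O(\sqrt KR).$$
Thus $\mathcal P_R$ costs $O(\sqrt KR)$.

**Step 4: doubling.** Deleting requests cannot increase the optimum. Hence $\mathrm{OPT}_t$ is nondecreasing, and the block run with parameter $R$ has optimum at most $R$. If $\mathrm{OPT}_t=0$, Lemma 1(d) provides an action with zero loss for all types.

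Given the type, the messages of different blocks are independent, so the bounds add. The values of $R$ used sum to at most $4\,\mathrm{OPT}$. ∎

### Proof of Theorem 2

Set
$$L=\lceil\log_2(d\Delta)\rceil+2,\qquad m=\big\lceil\sqrt{d\log(dL)}\,\big\rceil,\qquad D=\Big\lceil\frac{d\,\log(e(m+1)L)}{m+1}\Big\rceil,$$
and let $N=56D$ and $\eta=1/224$. Then $D=O(m)$. It suffices to prove $\mathrm{ALG}\le\rho(\mathrm{OPT}+1)$ with $\rho=O(m\log(2d))$.

**Step 1: reduction to a random sequence.** An online policy amounts to a family of kernels $P^\omega(x\mid y)$ in which the law of the first $t$ actions depends only on $y$ and the first $t$ requests. These families form a convex set, compact in the product topology. Each $\mathrm{ALG}(\omega)$ is convex and continuous on this set.

By compactness, it is enough to satisfy the bound on each finite set of sequences. We pad these to a common length $T$ with requests $\mathcal X_t=\{0\}$. By the minimax theorem, it is then enough to satisfy the bound in expectation under each known distribution $\pi$ on this finite set.

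Let $\mathcal F_t$ be generated by the first $t$ requests. Let $P_*^\omega(x\mid y)$ be an optimal offline kernel, with action marginal $\mu^\omega$. A *scenario* is a pair $(\omega,x)$, and we write $\bar x=\sum_tx_t$. Define
$$Q_y(\omega,x)=\pi(\omega)P_*^\omega(x\mid y),\qquad Q_0(\omega,x)=\pi(\omega)\mu^\omega(x),$$
$$U_y=1+\bar x^\top y+\log_+(Q_y/Q_0).$$
The negative part of a log-likelihood ratio has expectation at most $1$, so
$$\sum_yp_y\,\mathbb E_{Q_y}U_y\le\mathbb E_\pi\mathrm{OPT}+2 .\tag{8}$$

Fix the type $y$. For the analysis, extend the true sequence to a scenario $(\omega,x^*)\sim Q_y$. The agent's draws use only the requests seen so far. So, given all she has seen up to round $t$, this scenario has law $Q_y(\cdot\mid\mathcal F_t)$.

**Step 2: the policy.** Time is divided into epochs, and each epoch into periods.

*Start of an epoch.* Suppose an epoch starts at round $a$. The agent announces the least $b\in\{1,2,4,\dots\}$ such that the event $E=\{U_y\le b\}$ has $Q_y(E\mid\mathcal F_a)\ge1/2$. During this epoch, a *sample* at round $t$ is a fresh scenario drawn from $Q_y(\cdot\mid\mathcal F_t,E)$ and announced.

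She draws $m$ samples $x^1,\dots,x^m$ and sets
$$W_i=\max\big(b/(d\Delta),\bar x^1_i,\dots,\bar x^m_i\big),\qquad\text{so that}\qquad W^\top y\le(m+1)b.$$
The *capacity* $z(x)\ge\bar x$ of a scenario is the vector with coordinates
$$z(x)_i=\begin{cases}W_i&\text{if }\bar x_i\le W_i,\\ 2^{\lceil\log_2\bar x_i\rceil}&\text{if }W_i<\bar x_i\le b,\\ \infty&\text{otherwise.}\end{cases}$$
Division of vectors is coordinatewise, with $s/\infty=0$. The agent keeps loads $\ell\in\mathbb R^d$, initially zero, and weights $w_i=e^{\eta\ell_i}/d$.

*Periods.* Period $n$ starts at round $t_n$, where $t_1=a$, with weights $w^n$. For a capacity $z$, let $\tau_n(z)$ be the first round $t>t_n$ at which no choice of actions in rounds $t_n+1,\dots,t$ has a sum $v$ satisfying
$$v\le z\qquad\text{and}\qquad\langle w^n,v/z\rangle\le1/D .\tag{9}$$
Set $\tau_n(z)=\infty$ if there is no such round.

At round $t_n$, the agent announces with one bit whether $n>N$ or $Q_y(E\mid\mathcal F_{t_n})<1/8$. If either holds, a new epoch starts at this same round. Otherwise she proceeds as follows.

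1. She draws a sample $x'$, plays $x'_{t_n}$, and sets $z_n=z(x')$.
2. In each round $t$ with $t_n<t<\tau_n(z_n)$, she plays an action $x\le z_n$ that minimizes $\langle w,x/z_n\rangle$ for the current weights. She then adds $x/z_n$ to $\ell$.
3. The next period is due at $t_{n+1}=\tau_n(z_n)$.

The actions and the timing of messages are determined by the requests and the messages. Every epoch runs at least one period.

**Step 3: cost of an epoch.** Under the reference law, let $b$ have probability $1/(2b)$, let the bits be fair, and draw samples from $Q_0(\cdot\mid\mathcal F_t)$. The laws $Q_y$ and $Q_0$ agree on $\mathcal F_t$. So each sample has density at most $8e^b$ with respect to the reference, and the epoch leaks $O((m+N)b)$.

Let $\Phi=\sum_iw_i$. Let $\delta$ be its increase during period $n$, and let $w'$ be the weights at the end of that period. Take actions satisfying (9) for $z_n$ up to the last round of the period, with sum $v$. Each of them was available to the greedy rule. Since $e^{\eta s}-1\le2\eta s$ on $[0,1]$ and the weights only increase,
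$$\delta\le2\eta\langle w',v/z_n\rangle\le2\eta(1/D+\delta).$$
The second inequality uses $v/z_n\le1$. Hence $\delta\le4\eta/D$. Throughout the epoch we therefore have $\Phi\le1+4\eta N/D=2$, which gives $\ell_i\le224\log(2d)$.

If $y_i>0$, then $y_i\ge1$, so every sample has $\bar x'_i\le b$. Thus $z(x')_i\le W_i+2\bar x'_i$ for such $i$. The greedy rounds use a total of at most $\ell_i\max_nz_{n,i}$ in coordinate $i$, so they cost at most
$$224\log(2d)\,(m+1+2N)\,b .$$
The first rounds of the periods cost at most $Nb$. In total, the epoch costs $O(m\log(2d)\,b)$.

**Step 4: given the past, an epoch is the last with probability at least $1/4$.** Condition on the past and on the true scenario lying in $E$. The latter event has conditional probability at least $1/2$. Under this conditioning, each sample is an independent draw from the current posterior law of the true scenario.

Let $z^*=z(x^*)$. By exchangeability, $\Pr(\bar x^*_i>W_i)\le1/(m+1)$. When $\bar x^*_i>W_i$, the coordinate $z^*_i$ takes one of at most $L$ fixed values. A variable that leaves its default value with probability at most $\varepsilon$, and then takes at most $L$ values, has entropy at most $\varepsilon\log(eL/\varepsilon)$. Therefore
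$$H(z^*\mid W)\le D .$$

Let $M\le N$ be the number of periods run. Let $\mathcal G_n$ be everything seen just before the sample of period $n$, or by the end of the epoch if $M<n$. Let $\nu_n$ be the law of $z^*$ given $\mathcal G_n$. By the chain rule,
$$\sum_{n=1}^N\mathbb E\,\mathrm{KL}(\nu_{n+1},\nu_n)\le D .\tag{10}$$

If $M\ge n$ and $t_{n+1}<\infty$, put $S_n=\{z:\tau_n(z)\le t_{n+1}\}$. Otherwise put $S_n=\emptyset$. This set is $\mathcal G_{n+1}$-measurable. We bound its mass under $\nu_n$ from below and under $\nu_{n+1}$ from above.

On $\{M\ge n\}$, given $\mathcal G_n$ and $\omega$, the capacity $z_n$ has law $\nu_n$. An independent copy $z$ satisfies $\tau_n(z)\le\tau_n(z_n)$ with probability at least $1/2$. At most one period has $t_{n+1}=\infty$. Hence
$$\sum_n\mathbb E\,\nu_n(S_n)\ge\mathbb EM/2-1 .$$

Suppose next that $z^*\in S_n$. The sum $v_n$ of $x^*_t$ over $t_n<t\le t_{n+1}$ satisfies $v_n\le z^*$, so it must violate the second condition of (9). On the other hand, the periods are disjoint, $\bar x^*\le z^*$, and the weights increase. So $\sum_n\langle w^n,v_n/z^*\rangle$ is at most the final value of $\Phi$, which is at most $2$. Thus $z^*\in S_n$ for at most $2D$ values of $n$, and
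$$\sum_n\mathbb E\,\nu_{n+1}(S_n)\le2D .$$

Applying (1) with $g=\mathbf 1_{S_n}$ gives $\mathrm{KL}(\nu_{n+1},\nu_n)\ge\nu_n(S_n)/2-\nu_{n+1}(S_n)$. With (10), we obtain $\mathbb EM\le12D+2\le14D$. Hence $\Pr(M=N)\le1/4$.

The only other way to end the epoch is that $Q_y(E\mid\mathcal F_t)$ falls below $1/8$. Stopping at the first such round shows that this has probability at most $(1/8)/(1/2)=1/4$ given $E$. So, given $E$, the epoch reaches round $T$ and completes it with probability at least $1/2$. This proves the claim.

**Step 5: summing over epochs.** An epoch with $b=\beta\ge2$ can start only if $Q_y(U_y>\beta/2\mid\mathcal F_t)>1/2$ for some $t$. By Doob's maximal inequality, this has probability at most $2Q_y(U_y>\beta/2)$. By Step 4, from the first such epoch onwards there are at most $4$ epochs in expectation. Therefore
$$\mathbb E\sum_{\text{epochs}}b\le4+\sum_{\beta=2,4,\dots}8\beta\,Q_y(U_y>\beta/2)\le4+32\,\mathbb E_{Q_y}U_y .$$
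Combine this with Step 3, average over $y$, and apply (8) and Lemma 1(a). ∎

### Proof of Theorem 3

**A family of sets.** Let $T\ge1$, $n=T^2$ and $h=\lceil T/2\rceil$. For each $\sigma\in\{0,1\}^T$, let $B_\sigma$ consist of $4T$ independent uniform draws from $[n]$. The probability that some $h$ sets with distinct indices lie in a common set of size at most $n/2$ is at most
$$2^{Th}\cdot2^n\cdot2^{-4Th}<1.$$
Fix a family in which any $h$ sets with distinct indices cover more than $n/2$ points.

Draw a hidden string $s\in\{0,1\}^T$ uniformly. In round $t$, the *allowed* indices are those that agree with $s$ on the first $t-1$ bits. The index $s$ itself is always allowed.

Suppose an online rule picks an allowed index $\sigma_t$ in each round. Given the past, the $t$-th bit of $\sigma_t$ differs from $s_t$ with probability $1/2$, and $\sigma_t$ is then never allowed again. So with probability at least $1/2$ the rule uses at least $h$ distinct indices. The set $B=\bigcup_tB_{\sigma_t}$ thus satisfies
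$$\mathbb E|B|\ge n/4 .\tag{11}$$

**(a)** Take $T=\lfloor\sqrt{K/2}\rfloor$, and label $2n$ of the types by $[n]\times\{0,1\}$. An action is a pair $(\sigma,\epsilon)$ with $\sigma$ allowed and $\epsilon\in\{0,1\}$. Its loss is $1$ for the types in $B_\sigma\times\{\epsilon\}$ and $0$ for all others.

At least $|B|$ types have cumulative loss at least $1$. By Lemma 1(c) and (11),
$$\mathbb E_s\mathrm{ALG}\ge(1-1/e)\,\mathbb E|B|/K\ge T^2/(8K).$$

For the optimum, apply Lemma 1(b) with $\mu$ uniform on the two constant action sequences $(s,0)$ and $(s,1)$. Then $u_k\le\log2$ on $B_s\times\{0,1\}$, and $u_k=0$ elsewhere. So $\mathrm{OPT}\le6T/K$ for every $s$. Also $\mathrm{OPT}>0$, since no action is free for all types. Some $s$ therefore gives $\mathrm{ALG}\ge(T/48)\,\mathrm{OPT}$.

**(b)** Take $T=\lfloor\sqrt{d/2}\rfloor$. The type is a uniform string of $n$ bits. It is encoded by the indicators $y_{i,\epsilon}$ that bit $i$ equals $\epsilon$, padded with zeros.

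An action selects an allowed $\sigma$ and guesses the bits indexed by $B_\sigma$. Its loss is the number of wrong guesses, which equals $x^\top y$ for some $x\in\{0,1\}^d$. If several allowed indices produce the same vector $x$, assign the first of them to it.

Reporting the bits of $B_s$ truthfully in every round gives $\mathrm{OPT}\le4T\log2\le3\sqrt d$. On the other hand, the bits are independent, and each bit in $B$ is guessed at least once. Hence
$$\sum_yp_ye^{-\bar c(X,y)}\le\big((1+1/e)/2\big)^{|B|}\le e^{-|B|/3}.$$
Lemma 1(c) and (11) give $\mathbb E_s\mathrm{ALG}\ge n/12\ge d/96$. ∎

### Proof of Corollary 1

**(a)** For any posterior $p'$ and any action sequence $x$,
$$\sum_kp'_k\bar c(x,k)+\sum_k(p_k-p'_k)_+\ge\sum_kp_k\min(1,\bar c(x,k)).\tag{12}$$
So if $\mathrm{OPT}\le R$, the tracking procedure never halts when run with $S=[K]$, $q=p$ and the validity rule of Section 4.2.

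Run it independently of the type, with doubling on $R$. If the agent's type lies in a set drawn so far, she reveals it and plays her own best action. Otherwise she plays the default action.

Let $V$ be the union of all sets drawn. The privacy cost is at most $2\,\mathbb E\,p(V)$. Each candidate accounts for a default loss of at most $6R$, and the revealed types lose at most $\mathrm{OPT}$ in total. By Lemma 2(a), the whole cost is $O(\sqrt K\,\mathrm{OPT})$.

For the lower bound, use the instance of Theorem 3(a). By (11) and (12), $\mathbb E_s\mathrm{ALG}\ge T^2/(4K)$. Offline, let the agent choose uniformly among those of the two constant sequences $(s,0)$ and $(s,1)$ that are free for her. This costs $|B_s|/K\le4T/K$.

**(b)** Let $S$ be the collection of $m$ sets, let $q$ be their costs, and take $K=m$. Call a subcollection valid if it covers all elements seen so far. Run the tracking procedure with doubling on $R$, and buy everything it draws. By Lemma 2(a), each value of $R$ costs $O(\sqrt mR)$ in expectation.

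For the lower bound, take $T=\lfloor\sqrt m\rfloor$ and use $n=T^2$ sets of unit cost, indexed by $[n]$. In stage $t$, present one element for each $H\subseteq[n]$ that meets every allowed $B_\sigma$. This element belongs exactly to the sets indexed by $H$.

A collection covers these elements if and only if it contains an allowed $B_\sigma$. Indeed, if it contains none, its complement is such an $H$, and that element is uncovered. By (11), any online algorithm buys at least $T^2/4$ sets in expectation, while $B_s$ is a cover of size at most $4T$. ∎
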